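# Minimum width for uniform approximation and the binary digits of the input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks uniformly approximate all continuous functions from $[0,1]^{d_x}$ to $\mathbb R^{d_y}$ once their width reaches a threshold $w_{\min}$. For $d_x\le d_y<2d_x$, the best general upper bounds are $2d_x+O(1)$. We prove that these bounds are too large by an unbounded amount in almost all dimensions. If the string 01 occurs $\beta\ge1$ times among the last $\lfloor\log_2(2d_x-d_y)\rfloor$ binary digits of $d_x$, then
$$w_{\min}\le 2d_x-\beta+\tfrac12\log_2\beta+8 .$$
For typical dimensions this is $2d_x-(\frac14-o(1))\log_2 d_x$. In particular, when $d_x=d_y\le X$, the Hanin–Sellke width $d_x+d_y$ is optimal for at most polylogarithmically many $d_x$. We also show that the dependence on digits cannot be removed: no piecewise linear function of $(d_x,d_y)$ agrees with $w_{\min}$ up to a bounded error. The results also hold for ReLU-like activation functions such as GELU and SiLU.

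## 1 Introduction

A network that is too narrow is not a universal approximator, however deep it is. The smallest sufficient width is now well understood when the error is measured in $L^p$. On a compact domain it equals $\max\{d_x,d_y,2\}$ for ReLU networks (Kim, Min and Park, 2024).

Uniform approximation is harder, because no set of inputs can be ignored. Two constructions give the known upper bounds. One stores the input next to the output and uses width $d_x+d_y$. The other puts the input cube in general position and uses width about $\max\{2d_x+1,d_y\}$. The known exact values for ReLU agree with the smaller of these two numbers. This suggests the formula
$$w_{\min}=\min\{d_x+d_y,\ \max\{2d_x+1,d_y\}\}+O(1).\tag{1}$$

We show that (1) is false, and that no other piecewise linear formula can replace it.

**Table 1.** Bounds on $w_{\min}$ for $C([0,1]^{d_x},\mathbb R^{d_y})$. Here $d=2d_x-d_y$.

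| Reference | Activation | Dimensions | Bound |
|---|---|---|---|
| Hanin and Sellke (2017) | ReLU | all | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Hwang (2023) | Leaky-ReLU | all | $w_{\min}\le\max\{2d_x+1,d_y\}$ |
| Hwang (2023) | ReLU | all | $w_{\min}\le\max\{2d_x+1,d_y\}+1$ |
| Kim et al. (2024) | monotone | $d_x<d_y\le2d_x$ | $w_{\min}\ge d_y+1$ |
| Chu and Weinkove (2026) | ReLU | $d_y\le d_x\in\{2,3,4,7,8\}$ | $w_{\min}=d_x+d_y$ |
| **Theorem 1** | ReLU-like | $d\ge1$, $\beta\ge1$ | $w_{\min}\le2d_x-\beta+\frac12\log_2\beta+8$ |
| **Theorem 3** | continuous | $1\le d\le d_x/2$, $2^d$ divides $d_x+1$ | $w_{\min}\ge2d_x$ |

### 1.1 Related works

**Bounds on the minimum width.** Hanin and Sellke (2017) proved that ReLU networks of width $d_x+d_y$ are universal. Kidger and Lyons (2020) obtained nearly the same bound for general activation functions. Park et al. (2021) and Kim et al. (2024) showed that uniform approximation can need more width than $L^p$ approximation. Hwang (2023) reduced the uniform problem to approximation by projections of embeddings; see also Li et al. (2023).

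Chu and Weinkove (2026) proved that $d_x+d_y$ is optimal for five input dimensions. They expect this equality to fail for some $d_y\le d_x$, and leave the existence of a counterexample open.

**Approximation by embeddings.** Repovš and Skopenkov (1998) gave a homotopy criterion for a map to be a limit of embeddings. Akhmetiev and Melikhov (2017) express it through the stable Euler class of the double point set. Our geometric reduction follows these works.

The closest earlier upper bound is due to Akhmetiev. For every $k$ there is an $n$ such that all self-maps of $S^n\subset\mathbb R^{2n-k}$ are limits of embeddings; see the account in Melikhov (2002, §1). Combined with Hwang's reduction, this gives savings for special dimensions $d_x=d_y$, a consequence that seems to have gone unnoticed. Our bound is explicit, applies to almost every $d_x$, and allows $d_y$ to be nearly $2d_x$.

**Homotopy theory.** Our key step is Lemma 10. Its case $s=0$ is a relation among characteristic classes of the kind studied by Brown and Peterson (1964). Its extension to all Ext groups is in the spirit of the algebraic proofs of the Segal conjecture (Lin et al., 1980; Adams et al., 1985), although it does not use those results.

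### 1.2 Summary of results

- Theorem 1 saves about one neuron for each block of ones in the relevant binary digits of $d_x$.
- Corollary 2 shows that the saving is logarithmic for almost every $d_x$. It confirms the expectation of Chu and Weinkove for all but a very sparse set of dimensions $d_x=d_y$, and gives an explicit counterexample.
- Theorem 3 gives dimensions in which no continuous activation function goes below $2d_x$.
- Corollary 4 deduces that $w_{\min}$ is not piecewise linear, even up to a bounded error.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 concludes. The appendices contain the remaining proofs.

## 2 Problem setup and notation

A $\sigma$ network is a composition $t_L\circ\sigma\circ\cdots\circ\sigma\circ t_1$, where the $t_i$ are affine and $\sigma$ acts on each coordinate. Its width is its largest hidden dimension. We write $w_{\min}$ for the least width at which $\sigma$ networks of arbitrary depth are dense in $C([0,1]^{d_x},\mathbb R^{d_y})$ under the uniform norm.

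A continuous $\sigma$ is *ReLU-like* if width-one $\sigma$ networks approximate ReLU uniformly on compact sets. Examples are ReLU, Leaky-ReLU, Softplus, ELU, GELU, SiLU and Mish (Kim et al., 2024).

We abbreviate
$$n=d_x,\qquad m=d_y,\qquad d=2n-m .$$
Let $w_{\rm emb}$ be the least $N\ge m$ such that the first $m$ coordinates of smooth embeddings $[0,1]^n\to\mathbb R^N$ are dense in $C([0,1]^n,\mathbb R^m)$.

For $d\ge1$, put $\ell=\lfloor\log_2d\rfloor$ and write $n=\sum_u n_u2^u$ in binary. Define
$$\beta=\#\{u:\ 1\le u\le\ell-1,\ n_u=0,\ n_{u-1}=1\}.$$
The residue $c\bmod q$ always lies in $\{0,\dots,q-1\}$.

Cohomology has coefficients in $\mathbb F_2$. We write $A$ for the Steenrod algebra, $|x|$ for the degree of $x$, and $\mathrm{Sq}_b=\sum_{i\ge0}b^i\mathrm{Sq}^i$ for a formal variable $b$.

Let $\lambda$ be a real line bundle over a closed manifold $Z$, and let $e=w_1(\lambda)$. For $c\in\mathbb Z$, let $Y_c$ be the Thom spectrum of $c\lambda$. We use three standard facts.

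- **(F1)** $H^*(Y_c)=H^*(Z)\,U_c$ with $|U_c|=c$, and $\mathrm{Sq}_b(xU_c)=\mathrm{Sq}_b(x)(1+be)^cU_c$. Since $Z$ is a space, $\mathrm{Sq}_b(x)$ is a polynomial in $b$ of degree at most $|x|$.
- **(F2)** The zero section of $\lambda$ gives a map $a:Y_c\to Y_{c+1}$ with $a^*(xU_{c+1})=xeU_c$.
- **(F3)** Let $Y$ be a bounded below spectrum of finite type. Then $\pi_n(Y)$ has a natural Adams filtration $F^0\supset F^1\supset\cdots$. The quotient $F^s/F^{s+1}$ is naturally a subquotient of $\mathrm{Ext}_A^{s,n+s}(H^*Y,\mathbb F_2)$. The intersection of all $F^s$ is the odd torsion (Adams, 1958).

## 3 Main results

**Upper bounds.** Our main theorem is the following.

**Theorem 1.** *Let $\sigma$ be ReLU-like, let $d_y<2d_x$, and suppose that $\beta\ge1$. Then*
$$w_{\min}\le 2d_x-\beta+\tfrac12\log_2\beta+8 .$$
*With $9$ in place of $8$, this holds for every continuous non-polynomial $\sigma$ that is $C^1$ near a point where its derivative is nonzero.*

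The proof shows that the networks exist, but gives no bound on their depth. A random binary string of length $\ell$ contains 01 about $\ell/4$ times, which leads to the next statement.

**Corollary 2.** *Let $\sigma$ be ReLU-like.*

1. *Fix $\varepsilon\in(0,1/4)$. For all $d_x$ in a set of natural density one and all $d_y\le2d_x-d_x^{1-\varepsilon}$,*
$$w_{\min}\le2d_x-(\tfrac14-\varepsilon)\log_2d_x .$$
2. *Fix $k\ge1$. At most $(\log X)^{O_k(1)}$ dimensions $d_x=d_y\le X$ satisfy $w_{\min}>d_x+d_y-k$.*
3. *If $d_x=d_y=2339$, then $w_{\min}<d_x+d_y$.*

**Dependence on the digits.** The saving disappears when the binary expansion of $d_x$ ends in a long run of ones.

**Theorem 3.** *Let $d\ge1$, $d_x\ge2d$ and $d_y=2d_x-d$, and suppose that $2^d$ divides $d_x+1$. Then $w_{\min}\ge2d_x$ for every continuous $\sigma$. If $\sigma$ is also nondecreasing, then $w_{\min}\ge2d_x+1$.*

The two theorems together rule out (1) and every formula like it.

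**Corollary 4.** *Let $\sigma$ be ReLU-like. If $\Phi(d_x,d_y)$ is built from finitely many affine functions by taking maxima and minima, then $w_{\min}-\Phi$ is unbounded.*

Thus the $L^p$ formula $\max\{d_x,d_y,2\}$ has no analogue of the same form for uniform approximation. Both corollaries are proved in Appendix D.

## 4 Upper bound on minimum width for uniform approximation

A narrow network can follow an embedding of the input cube. We therefore try to add $k$ coordinates to the target function that separate inputs with equal outputs. Unordered pairs of such inputs generically form a manifold of dimension $d$, so $k=d+1$ suffices by general position. For smaller $k$ there is an obstruction in a stable homotopy group. We show that suitable zero digits of $n$ each raise its Adams filtration by one, until it must vanish.

### 4.1 From networks to vector bundles (proof of Theorem 1)

**Lemma 5.** *We have $w_{\rm emb}\le\max\{2n+1,m\}$. Moreover:*

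1. *$w_{\min}\le w_{\rm emb}+1$ for ReLU-like $\sigma$, and $w_{\min}\le w_{\rm emb}+2$ for the other activation functions in Theorem 1.*
2. *$w_{\min}\ge w_{\rm emb}$ for continuous nondecreasing $\sigma$, and $w_{\min}\ge w_{\rm emb}-1$ for all continuous $\sigma$.*

*Proof.* Hwang (2023, §3) proves all of this apart from two extensions.

To pass from ReLU to a ReLU-like $\sigma$, replace each neuron by a width-one $\sigma$ network.

For the last inequality, take a $\sigma$ network of width $N$ and apply $\sigma$ to one coordinate at a time. On a compact interval, $\sigma$ is approximated by a ReLU network of width two (Hanin and Sellke, 2017). The other $N-1$ coordinates pass through ReLU unchanged after a shift. So ReLU networks of width $N+1$ approximate the given network, and the lower bound for ReLU applies. ∎

Call $(Z,\lambda)$ an *$(n,m)$-manifold* if $Z$ is a closed smooth $d$-manifold, $\lambda$ is a real line bundle over $Z$, and
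$$TZ\oplus m\lambda\ \text{ is stably isomorphic to }\ \mathbb R^n\oplus n\lambda.\tag{2}$$
This is the only property of the manifold of pairs that we use. The next lemma is proved in Appendix A.

**Lemma 6.** *Let $d,k\ge1$ and $2(m+k)\ge3(n+1)$. Suppose that $k\lambda$ has a nowhere zero section on every $(n,m)$-manifold. Then $w_{\rm emb}\le m+k$.*

A *schedule of length $S\ge2$* is a list $Q_1,\dots,Q_S$ of powers of two with the following property. Put $j_0=2S-3$ and $j_i=j_{i-1}+Q_i$. Then $j_S\le d$, and
$$\big((n-j_{i-1})\bmod 2Q_i\big)+3(j_{i-1}+S-i)<Q_i\qquad(1\le i\le S).\tag{3}$$
The case $i=1$ gives $Q_1>9S-12$, so $2n>d\ge j_1\ge11S-14$. Since $S\ge2$, it follows that
$$d>4S-6\qquad\text{and}\qquad n\ge4S-5.\tag{4}$$

**Lemma 7.** *If a schedule of length $S$ exists, then $(d-2S+4)\lambda$ has a nowhere zero section on every $(n,m)$-manifold.*

**Lemma 8.** *Let $\beta\ge1$, $K=\lceil\frac12\log_2(8\beta)\rceil$ and $S=\lfloor(\beta-K+1)/2\rfloor$. If $S\ge2$, then a schedule of length $S$ exists.*

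Lemma 7 is proved in Section 4.2, and Lemma 8 in Appendix C.

Given a schedule, take $k=d-2S+4$. Then $m+k=2n-2S+4$, and (4) gives $k\ge1$ and $2(m+k)\ge3(n+1)$. Lemmas 6 and 7 yield
$$w_{\rm emb}\le2n-2S+4.\tag{5}$$

Now choose $S$ as in Lemma 8. If $S\le1$, then (5) still holds, because $w_{\rm emb}\le2n+1$. Since $2S\ge\beta-K$ and $K\le\frac12\log_2\beta+3$, we get
$$w_{\rm emb}\le2n-\beta+\tfrac12\log_2\beta+7 .$$
Theorem 1 follows from Lemma 5. ∎

### 4.2 Removing the obstruction (proof of Lemma 7)

We need three lemmas. The first is the classical Euler class criterion (Crabb, 1980, §2; Koschorke, 1981, §3), written in its Atiyah dual form.

**Lemma 9.** *Let $\xi$ be a vector bundle of rank $k$ over a closed $d$-manifold $Z$, with $d<2k-2$. Then $\xi$ has a nowhere zero section if and only if the composite of stable maps*
$$S^0\longrightarrow Z^{-TZ}\longrightarrow Z^{\xi-TZ}$$
*is null. Here the first map is the Pontryagin–Thom collapse and the second is induced by the zero section.*

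The second lemma is the main new step, and is proved in Section 4.3.

**Lemma 10.** *Let $c\in\mathbb Z$ and $s,t\ge0$. Let $Q$ be a power of two with $(c\bmod2Q)+3t<Q$. Then $a^Q:Y_{c-Q}\to Y_c$ induces the zero map*
$$\mathrm{Ext}_A^{s,c+t}(H^*Y_{c-Q},\mathbb F_2)\longrightarrow\mathrm{Ext}_A^{s,c+t}(H^*Y_c,\mathbb F_2).$$

The third follows from Adams' vanishing theorem, and is proved in Appendix B.

**Lemma 11.** *If $z\in\pi_n(Y_c)$ has Adams filtration at least $S$ and $n-c\le2S-3$, then $a_*z=0$ in $\pi_n(Y_{c+1})$.*

Let $(Z,\lambda)$ be an $(n,m)$-manifold, and put $k=d-2S+4=d-j_0+1$. By (2) and the identity $m-n=n-d$, we have $Z^{-TZ}\simeq\Sigma^{-n}Y_{n-d}$. So the Pontryagin–Thom collapse is an element $z\in\pi_n(Y_{n-d})$. By (4), $d<2k-2$. By Lemma 9, it is therefore enough to prove $a^k_*z=0$.

Factor $a^k$ as
$$Y_{n-d}\longrightarrow Y_{n-j_S}\xrightarrow{a^{Q_S}}Y_{n-j_{S-1}}\longrightarrow\cdots\xrightarrow{a^{Q_1}}Y_{n-j_0}\xrightarrow{\ a\ }Y_{n-j_0+1}.$$
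Let $z_i$ be the image of $z$ in $\pi_n(Y_{n-j_i})$. We show by downward induction that $z_i$ has filtration at least $S-i$. This is trivial for $i=S$.

Suppose that it holds for some $i\ge1$. Apply Lemma 10 with
$$c=n-j_{i-1},\qquad s=S-i,\qquad t=j_{i-1}+s,\qquad Q=Q_i .$$
Its hypothesis is (3), and $c+t=n+s$. By (F3), $a^{Q_i}$ maps $F^s$ into $F^{s+1}$. This proves the claim for $i-1$.

Thus $z_0\in\pi_n(Y_{n-j_0})$ has filtration at least $S$. Since $j_0=2S-3$, Lemma 11 gives $a_*z_0=0$. ∎

### 4.3 Conjugation by the total square (proof of Lemma 10)

Conjugation acts trivially on the homology of an algebra. We apply this principle to the unit $\mathrm{Sq}_b\in A[[b]]$. For $\theta\in A$, write
$$\theta'=\mathrm{Sq}_b\,\theta\,\mathrm{Sq}_b^{-1}\in A[[b]].$$
The first step uses generating functions in the manner of Bullett and Macdonald (1982).

**Step 1: $\theta'$ is a polynomial in $b$ of degree at most $3|\theta|$, with constant term $\theta$.**

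The constant term is clear. Conjugation is multiplicative, so it suffices to bound the degree for $\theta=\mathrm{Sq}^i$. With a second variable $v$, put
$$\Theta=\mathrm{Sq}_b\,\mathrm{Sq}_v\,\mathrm{Sq}_b^{-1}=\sum_i v^i(\mathrm{Sq}^i)' .$$
By the Cartan formula, $\Theta$ acts as a ring homomorphism on $\mathbb F_2[y_1,\dots,y_r][[b,v]]$, where each $y_i$ has degree one.

Let $y$ be one of the generators, and put $p=\mathrm{Sq}_b(y)=y+by^2$. Then
$$\Theta(p)=\mathrm{Sq}_b(y+vy^2)=p+vp^2 .$$
Writing $\Theta(y)=y+\delta$, we also have $\Theta(p)=p+\delta+b\delta^2$. Hence $\delta=vp^2+b\delta^2$, and iteration gives
$$\Theta(y)=y+\sum_{h\ge0}v^{2^h}\,b^{2^h-1}\,(y+by^2)^{2^{h+1}} .$$
Every monomial $v^ib^k$ in this series has $k\le3i$. The same is then true of $\Theta(y_1\cdots y_r)$. A Steenrod operation that kills $y_1\cdots y_r$ for every $r$ is zero. So the coefficient of $b^k$ in $(\mathrm{Sq}^i)'$ vanishes for $k>3i$.

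**Step 2: conjugation is homotopic to the identity.**

For a left $A$-module $L$, the groups $\mathrm{Tor}^A_s(\mathbb F_2,L)$ are the homology of the bar complex $A^{\otimes s}\otimes L$. With $\epsilon$ the augmentation, its differential is
$$\partial[\theta_1|\cdots|\theta_s]y=\epsilon(\theta_1)[\theta_2|\cdots|\theta_s]y+\sum_{i=1}^{s-1}[\cdots|\theta_i\theta_{i+1}|\cdots]y+[\theta_1|\cdots|\theta_{s-1}]\theta_sy .$$
Define two maps with values in power series in $b$:
$$\Gamma\big([\theta_1|\cdots|\theta_s]y\big)=[\theta_1'|\cdots|\theta_s']\,\mathrm{Sq}_b(y),$$
$$H\big([\theta_1|\cdots|\theta_s]y\big)=\sum_{i=0}^s[\theta_1'|\cdots|\theta_i'|\mathrm{Sq}_b|\theta_{i+1}|\cdots|\theta_s]y .$$

We claim that $\partial H+H\partial=\mathrm{id}+\Gamma$. In $\partial H$, the first face of the term $i=0$ gives the identity, and the last face of the term $i=s$ gives $\Gamma$. The faces containing $\mathrm{Sq}_b\theta_i$ and $\theta_i'\mathrm{Sq}_b$ cancel in pairs. The remaining faces add up to $H\partial$.

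Consequently, for any cycle $\zeta$ and any $Q>0$, the coefficient of $b^Q$ in $\Gamma\zeta$ is a boundary.

**Step 3: extracting the coefficient.**

Ext is the linear dual of Tor. So it suffices to show that $(a^Q)^*$ sends every bar cycle of internal degree $c+t$ for $H^*Y_c$ to a boundary. Write such a cycle as a sum of homogeneous terms,
$$\zeta=\sum[\theta_1|\cdots|\theta_s]\,xU_c,\qquad |\theta_1|+\cdots+|\theta_s|+|x|=t .$$

Let $\tilde\zeta$ be the same sum with $U_{c-Q}$ in place of $U_c$. Since $(1+be)^Q=1+b^Qe^Q$, (F1) shows that this replacement commutes with all Steenrod operations of degree less than $Q$. As $t<Q$, the chain $\tilde\zeta$ is a cycle for $H^*Y_{c-Q}$.

Put $r=c\bmod2Q$, so that $c-Q\equiv r+Q\pmod{2Q}$. By (F1),
$$\Gamma\tilde\zeta\equiv\sum[\theta_1'|\cdots|\theta_s']\,\mathrm{Sq}_b(x)(1+be)^r\cdot(1+b^Qe^Q)\,U_{c-Q}\pmod{b^{2Q}} .$$
By Step 1 and (F1), the part before the dot is a polynomial in $b$ of degree at most $3t+r<Q$. Its constant term is $[\theta_1|\cdots|\theta_s]x$. Hence the coefficient of $b^Q$ in $\Gamma\tilde\zeta$ is
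$$\sum[\theta_1|\cdots|\theta_s]\,xe^QU_{c-Q}.$$
This equals $(a^Q)^*\zeta$ by (F2), and it is a boundary by Step 2. ∎

## 5 Lower bound on minimum width in special dimensions

We now prove Theorem 3. By Lemma 5, it suffices to show that $w_{\rm emb}>2n$. The target function is the standard model of two sheets crossing along $\mathbb{RP}^d$; compare Akhmetiev and Melikhov (2017, §2). The parity argument is the one used by Chu and Weinkove (2026).

**Choice of the target function.** Put $r=n-d\ge d$. Since $m\ge2d+1$, we can embed $\mathbb{RP}^d$ in $\mathbb R^m$. Its normal bundle $\nu$ has rank $m-d=2r>d$.

Let $\lambda$ be the tautological line bundle. The bundle $\nu\oplus(d+1)\lambda$ is stably trivial. So is $r\lambda\oplus(d+1)\lambda=(n+1)\lambda$, because $2^d\lambda$ is stably trivial over $\mathbb{RP}^d$ (Adams, 1962). Stably isomorphic bundles of the same rank greater than $d$ are isomorphic. Hence $\nu\cong r\lambda\oplus\mathbb R^r$.

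A tubular neighborhood therefore gives a smooth open embedding
$$\varphi:\ (S^d\times\mathbb R^r\times\mathbb R^r)\big/\big((u,p,q)\sim(-u,q,p)\big)\longrightarrow\mathbb R^m .$$
Embed $T=S^d\times D^r$ in $[0,1]^n$, where $D^r$ is the closed unit ball. Define $f^*(u,p)=\varphi[u,p,0]$ on $T$, and extend it continuously to the cube.

**A collision that survives perturbation.** Let
$$V=\{((u,p),(u',q))\in T\times T:\ \langle u,u'\rangle\le0\}.$$
This is a compact $2n$-manifold with corners, and exchanging the two points is a free involution on it. Consider
$$F=f^*(u,p)-f^*(u',q)=\varphi[u,p,0]-\varphi[-u',0,q].$$
It vanishes exactly on the sphere $\{u'=-u,\ p=q=0\}$, which lies in the interior of $V$. Its derivative in $(u,p,q)$ is invertible there.

Let $\pi:\mathbb R^{d+1}\to\mathbb R^d$ drop the last coordinate. The map $(F,\pi(u-u')):V\to\mathbb R^{2n}$ changes sign under the involution. It has exactly one orbit of zeros, and these zeros are nondegenerate. It thus defines a section of a rank $2n$ bundle over the quotient of $V$ with a single transverse zero.

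Now let $g:[0,1]^n\to\mathbb R^{2n}$ be continuous, with its first $m$ coordinates sufficiently close to $f^*$. The straight-line homotopy from $(F,\pi(u-u'))$ to $g(u,p)-g(u',q)$ has no zero on $\partial V$, because $|F|$ is bounded below there. The number of zeros modulo two on the quotient is invariant under such homotopies. So $g$ takes the same value at two distinct points and is not an embedding.

Embeddings into smaller dimensions are excluded by appending zero coordinates. Hence $w_{\rm emb}>2n$. ∎

## 6 Conclusion

For almost all dimensions with $d_x\le d_y<2d_x$, uniform approximation needs at least $(\frac14-o(1))\log_2d_x$ fewer neurons per layer than the two standard constructions use. The saving depends on the binary digits of $d_x$, and this dependence rules out every piecewise linear formula for the minimum width.

We have not determined $w_{\min}$ exactly, and we do not claim that the logarithmic saving is optimal. Our argument uses new digits for each increase in Adams filtration, so a substantially larger saving would need a further idea.

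## A Proof of Lemma 6

Let $X=\{(x,y)\in S^n\times S^n:x\ne y\}$. Call a map on an invariant subset of $X$ *odd* if it changes sign when $x$ and $y$ are exchanged. We use two published theorems, both valid for $2N\ge3(n+1)$.

- **Repovš and Skopenkov (1998)**; see also Akhmetiev and Melikhov (2017, Theorem 2.4(a)). Let $g:S^n\to\mathbb R^N$ be piecewise linear. Suppose that there is an odd map $X\to\mathbb R^N\setminus\{0\}$ whose restriction to $\{g(x)\ne g(y)\}$ is homotopic to $g(x)-g(y)$ through nowhere zero odd maps. Then $g$ is a uniform limit of embeddings.
- **Haefliger (1961).** Every topological embedding $S^n\to\mathbb R^N$ is a uniform limit of smooth embeddings.

Put $N=m+k$, and embed the cube smoothly in $S^n$. Extend the target function to $S^n$ and approximate it by a piecewise linear map $f:S^n\to\mathbb R^m$. By the two theorems, it suffices to verify the Repovš–Skopenkov condition for $g=(f,0)$. Write $F(x,y)=f(x)-f(y)$ and $X_f=\{F\ne0\}$.

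**Passing to compact sets.** Both $X$ and $X_f$ are complements of invariant subpolyhedra of $S^n\times S^n$. So they equivariantly deformation retract onto compact sets $C\subset X$ and $C_f\subset X_f$.

Let $r_t$ be the deformation of $X$, with $r_0=\mathrm{id}$ and $r_1(X)=C$. Put $C'=C\cup\bigcup_t r_t(C_f)$, which is compact and invariant. Choose $\delta>0$ with $|F|\ge\delta$ on $C_f$.

**The manifold of pairs.** Let $\bar X$ be the quotient of $X$ by the involution, and let $\lambda$ be the line bundle of this double cover. Odd maps $X\to\mathbb R^i$ are the same as sections of $i\lambda$.

The product $S^n\times S^n$ lies equivariantly in $\mathbb R^{n+1}\times\mathbb R^{n+1}$, and the involution exchanges its two normal directions. Therefore
$$T\bar X\oplus(\mathbb R\oplus\lambda)\cong(n+1)(\mathbb R\oplus\lambda).$$

Choose a smooth section $F'$ of $m\lambda$ that is transverse to zero and satisfies $|F'-F|<\delta$. Its zero set $Z'\subset\bar X$ is a $d$-manifold with normal bundle $m\lambda$, so it satisfies (2).

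Take a compact codimension-zero submanifold $Z_0\subset Z'$ containing all points of $Z'$ in the image of $C'$. Its double $\partial(Z_0\times[0,1])$ is closed, satisfies (2), and contains a copy of $Z_0$. By hypothesis, $k\lambda$ has a nowhere zero section over $Z_0$. Extend it to a section over $\bar X$, that is, to an odd map $G:X\to\mathbb R^k$.

**The odd map.** The map $\Psi=(F',G)$ has no zero on $C'$. So $\Psi\circ r_1$ is an odd map $X\to\mathbb R^N\setminus\{0\}$.

On $C_f$, it is homotopic to $\Psi$ through the maps $\Psi\circ r_t$. The straight line from $\Psi$ to $(F,0)$ avoids zero on $C_f$, since $|F'-F|<\delta\le|F|$ there. Finally, $X_f$ equivariantly deformation retracts onto $C_f$, so the two maps are homotopic through nowhere zero odd maps on all of $X_f$. ∎

## B Proof of Lemma 11

We use the following consequence of Adams (1966, Theorem 2.1). Let $L$ be an $A$-module that vanishes below degree $c$ and is free over the exterior algebra on $\mathrm{Sq}^1$. Then
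$$\mathrm{Ext}_A^{s,u}(L,\mathbb F_2)=0\qquad\text{for }u-c\le3s-3.\tag{6}$$
The module $H^*Y_{c+1}$ need not be free in this sense. We will factor $a$ through a spectrum whose cohomology is.

Let $\rho$ be the self-map of $Y_{c+1}$ given by $-1$ on the last copy of $\lambda$. It fixes the zero section of that copy, so $\rho a=a$. In the cell structure induced from $Z$, it reflects each cell, so it acts as $-1$ on the cellular chain complex. This has two consequences.

First, $1-\rho$ induces multiplication by two on integral homology, so it becomes an equivalence after inverting two. Since $(1-\rho)a=0$, the element $a_*z$ is killed by a power of two.

Second, $H\mathbb Z\wedge\rho\simeq-\mathrm{id}$. Let $h:S^0\to H\mathbb Z$ be the unit. Then
$$(h\wedge\mathrm{id})\,a=(h\wedge\mathrm{id})\,\rho a=-(h\wedge\mathrm{id})\,a .$$
So if $W$ is the fiber of $2h:S^0\to H\mathbb Z$, the map $a$ factors as
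$$Y_c\xrightarrow{\ \tilde a\ }W\wedge Y_{c+1}\longrightarrow Y_{c+1}.$$

The spectrum $\Sigma W$ is $H\mathbb Z$ with a 1-cell attached by degree two. The $\mathrm{Sq}^1$-homology of $H^*(H\mathbb Z)=A/A\,\mathrm{Sq}^1$ is spanned by the class of degree zero. In $\Sigma W$, the operation $\mathrm{Sq}^1$ sends this class to the class of the new cell. Hence $H^*W$ has no $\mathrm{Sq}^1$-homology, and it begins in degree $-1$.

By the Künneth theorem, $H^*(W\wedge Y_{c+1})$ is free over the exterior algebra on $\mathrm{Sq}^1$ and vanishes below degree $c$. For $s\ge S$ we have $(n+s)-c\le3s-3$. So (6) shows that its group $\mathrm{Ext}^{s,n+s}$ is zero for every $s\ge S$.

The element $\tilde a_*z$ has filtration at least $S$. By (F3), it lies in every $F^s$ and has odd order. Thus $a_*z$ has odd order and is killed by a power of two, so it is zero. ∎

## C Proof of Lemma 8

Let $u_1<\cdots<u_\beta$ be the positions counted by $\beta$. They satisfy $u_{i+1}\ge u_i+2$, $u_i\ge2i-1$ and $u_\beta\le\ell-1$. Since $K+2S-1\le\beta$, we may define
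$$P_i=2^{u_{K+2i-2}},\qquad Q_i=2^{u_{K+2i-1}}\qquad(1\le i\le S).$$
Then $Q_i\ge4P_i$ and $P_{i+1}\ge4Q_i$. The digits of $n$ at the places $Q_i$ and $P_i$ are zero, and its digit at the place $Q_i/2$ is one. Therefore
$$Q_i/2\ \le\ n\bmod2Q_i\ \le\ Q_i-1-P_i.\tag{7}$$

We next show by induction that
$$2j_{i-1}+3(S-i)\le P_i.\tag{8}$$
For $i=1$, the left side is $7S-9$, and $7S-9\le4\beta\le2^{2K-1}\le P_1$. Passing from $i$ to $i+1$ increases the left side by less than $2Q_i$, and $P_i+2Q_i\le P_{i+1}$.

By (7) and (8), $j_{i-1}\le P_i\le n\bmod2Q_i$. So the left side of (3) equals
$$(n\bmod2Q_i)+2j_{i-1}+3(S-i),$$
which is at most $Q_i-1$ by (7) and (8). Finally, $j_S\le P_S+Q_S\le2Q_S\le2^\ell\le d$. ∎

## D Proofs of Corollaries 2 and 4

**Corollary 2, part 1.** Choose $n$ uniformly from $[2^L,2^{L+1})$ and put $\ell_0=\lfloor(1-\varepsilon)L\rfloor$. The last $\ell_0$ digits of $n$ are independent and uniform. The number of occurrences of 01 among them has mean $(\ell_0-1)/4$ and variance $O(\ell_0)$. By Chebyshev's inequality, it is at least $(\frac14-\frac\varepsilon2)L$ with probability tending to one.

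Every $d\ge n^{1-\varepsilon}$ has $\ell\ge\ell_0$, so $\beta$ is at least this number. Since also $\beta\le L+1$, Theorem 1 gives the claim for large $L$.

**Part 2.** By Theorem 1, the inequality $w_{\min}>2n-k$ forces $\beta\le B$ for some constant $B=B(k)$. When $m=n$, only the leading digit of $n$ is excluded in the definition of $\beta$. So the binary expansion of $n$ has at most $2B+3$ runs of equal digits. There are $O((\log X)^{2B+3})$ such integers $n\le X$.

**Part 3.** Take $n=d=2339$, $S=3$ and $(Q_1,Q_2,Q_3)=(16,128,1024)$. Then $(j_0,j_1,j_2,j_3)=(3,19,147,1171)$, and the three inequalities (3) read
$$0+15<16,\qquad16+60<128,\qquad144+441<1024 .$$
So this is a schedule. By (5) and Lemma 5, $w_{\min}\le2n-1$. ∎

**Corollary 4.** Suppose that $|w_{\min}-\Phi|\le C$ for all dimensions. Fix $B\ge1$ and $d=4^B$, and consider the line $m=2n-d$.

For large $n$, the function $\Phi(n,2n-d)-2n$ is affine in $n$. It is also bounded, since $m-1\le w_{\min}\le2n+2$ by Lemma 5. Hence it is eventually constant, and $w_{\min}-2n$ varies by at most $2C$ over all large $n$ on this line.

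By Theorem 3, $w_{\min}-2n\ge0$ for infinitely many $n$. On the other hand, infinitely many $n$ end in the $2B$ digits $0101\cdots01$. These have $\beta=B$, so Theorem 1 gives
$$w_{\min}-2n\le-B+\tfrac12\log_2B+8 .$$
Thus $B-\frac12\log_2B-8\le2C$ for every $B$, which is impossible. ∎
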